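# Random Hankel determinants and a width-uniform free energy expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Bayesian reduced free energy $F_H(n)$ of a width-$H$ two-layer cosine network learning the zero function, up to an additive error $O(\min(\log H,\log\log(nH)))$ with an absolute constant. Vaintrob had determined this quantity up to constant factors for $n\ge H$. Our formula is explicit, covers $n<H$ as well, and holds throughout the crossover between the wide-network and fixed-width regimes. It gives the sharp leading terms: $M^2/(8\log M)$ below the crossover and $\frac12\sqrt H\,M-\frac14H\log H$ above it, where $M=\log(\pi nH/2)$. We also determine the finite-temperature learning coefficient up to an additive absolute constant, and locate the radius to which the hidden weights contract. The main step bounds a negative moment of a random Hankel determinant, to within a polynomial factor, when the number of nodes is comparable to the square of its order.

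## 1 Overview and results

Watanabe's theory [10] describes the free energy of a fixed singular model up to a bounded remainder. The bound depends on the model, so the description gives no control when the width grows with the sample size. Vaintrob [8] studied this problem for the network

$$f_{a,w}(x)=\sum_{i=1}^H a_i\cos(w_ix),\qquad x\sim\mathcal N(0,1).$$

Under the prior all weights are independent, $a_i$ has density $\pi^{-1/2}e^{-a_i^2}$, and $w_i$ is uniform on $[-1,1]$. The reduced population free energy for the zero target is

$$F_H(n)=-\log Z_H(n),\qquad Z_H(n)=\mathbb E_{a,w}\exp\big(-n\|f_{a,w}\|^2_{L^2(\mathcal N(0,1))}\big).$$

The main theorem of [8] states that, for $n\ge H$,

$$F_H(n)\asymp\min\Big(\frac{\log n}{\log\log n},\sqrt H\Big)\log n .$$

We replace this order estimate by an expansion. Put

$$M:=\log\frac{\pi nH}{2},\qquad c_k:=\log\big(16^k(2k)!\big),\qquad L:=\#\{k\ge0: c_k<M-\tfrac12\}.$$

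Write the width uniquely as

$$H=q(q-1)+2q\theta,\qquad q\in\mathbb N,\quad 0\le\theta<1,$$

so that $|q-\sqrt H|<1$. Let $\epsilon=1$ if $\theta=0$ and $\epsilon=0$ otherwise. With $x_+=\max(x,0)$, set

$$m:=\min(L,q),\qquad r_*:=\exp\Big(-\frac{(M-c_q)_+}{4q}\Big).$$

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $H\ge3$ and all real $n\ge 3/H$,*

$$|F_H(n)-\Phi_H(n)|\le C\log(m+1),$$

*where*

$$\Phi_H(n):=\frac12\sum_{k=0}^{q-1}\Big(M-c_k-\frac{r_*^2}{2}\Big)_++\frac\theta2\Big(M-c_q-\frac{r_*^2}2\Big)_+-\epsilon\log M .$$

The main term has order $mM$, whereas the error is $O(\min(\log H,\log M))$. Keeping only the leading order gives the following.

**Corollary 1.2.** *As $H\to\infty$, uniformly in $n\ge1$,*

$$F_H(n)\sim\begin{cases}\dfrac{M^2}{8\log M},& M\le\sqrt H\log H,\\[2mm] \dfrac12\sqrt H\,M-\dfrac14H\log H,& M\ge\sqrt H\log H.\end{cases}$$

The expansion is also precise enough to control the posterior. Let $Q(w)$ be the Gram matrix of the functions $\cos(w_ix)$. Define the effective rank and the finite-temperature learning coefficient by

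$$\operatorname{rk}_n(w):=\operatorname{tr}\big[nQ(I+nQ)^{-1}\big],\qquad \widehat\lambda_H(n):=\frac{\partial F_H(n)}{\partial\log n}.$$

**Theorem 1.3.** *There is an absolute constant $C$ with the following properties.*

*(a) For all $H\ge3$ and $n\ge3/H$, the posterior mean of $|\operatorname{rk}_n(w)-m|$ is at most $C$, and*

$$\big|\widehat\lambda_H(n)-m/2\big|\le C .$$

*(b) If $H\ge C$ and $L\ge q$, then with posterior probability at least $1-1/H$,*

$$\Big|\log\frac{\max_i|w_i|}{r_*}\Big|\le\frac{CM}{H}.$$

The only pointwise estimate of the learning coefficient in [8] is $\widehat\lambda_H(n)\le C\log n/\log\log n$. Two-sided control, and the posterior localization it calls for, are left open there.

**Remark 1.4** (polynomial and small $n$). For $n=H^a$ with fixed $a>0$, the coefficient of $(\log n)^2/\log\log n$ is $(1+1/a)^2/8$. The leading constant therefore depends on the width, although the order does not. For $1\le n\le H$, Corollary 1.2 proves, with its constant, the estimate proposed heuristically in [8, Remark 1.3].

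**Remark 1.5** (the crossover). The condition $L>q$ reads $nH>\frac{2\sqrt e}{\pi}16^q(2q)!$. This threshold exceeds the scale $(2\sqrt H)!$ of [8] by a factor $16^{\sqrt H}H^{O(1)}$. At $n=(2\sqrt H)!$ and large $H$, the learning coefficient is still below its $n\to\infty$ limit by an amount of order $\sqrt H/\log H$.

### 1.1 Proof outline

Integrating out the readout weights gives $Z_H=\mathbb E\det(I+nQ)^{-1/2}$. Section 3 shows that this determinant is within a factor $\sqrt e$ of a sum of Hankel determinants $D_\ell(w)$.

Section 4 computes the mean of $D_\ell$ when the hidden weights are uniform on $[-r,r]$. Jensen's inequality and a choice of $r$ then give the upper bound on $F_H$.

For the lower bound we show that Jensen's inequality loses only a power of $H$ (Section 5). Configurations without long gaps are handled by a martingale estimate. Every other configuration is mapped to such a one by shortening its long gaps. This can only decrease $D_\ell$, and we show that the Jacobian of the map has polynomial cost on average. Section 6 assembles the bounds, using Appendix A for bounded width.

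## 2 Bayesian learning and SLT

The posterior at inverse temperature $n$ is the prior reweighted by $e^{-n\|f_{a,w}\|^2}$. We write $\widehat{\mathbb E}$ for its expectation. For a fixed analytic model, singular learning theory (SLT) gives

$$F(n)=\lambda\log n-(\mu-1)\log\log n+O(1),$$

where $\lambda$ is the real log-canonical threshold and $\mu$ its multiplicity [10]. At fixed $H\ge3$, Theorem 1.1 has this form with

$$\lambda_H=\frac{q+\theta}{2}=\frac{H+q(q+1)}{4q},\qquad \mu=1+\epsilon .$$

We claim no novelty for this exponent. It is the value of the radial bound in [8, (31)]. Its analogue for odd activations is due to Aoyagi and Watanabe [2], and general singularities of Vandermonde type are studied in [1]. Bounding the free energy by shrinking all hidden weights goes back to Watanabe [9], who has recently applied the method to tanh networks with several inputs and outputs [11]. The results of [1, 2, 9, 11] concern the limit $n\to\infty$ at fixed architecture.

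On the wide side, the order $(\log n)^2/\log\log n$ also occurs in small deviations of very smooth Gaussian processes [3]. The random moment matrices below appear in least-squares approximation. Cohen, Davenport and Leviatan [4] show that an $\ell\times\ell$ matrix of this kind is close to its mean with high probability when $H\gtrsim\ell^2\log H$. We need the range $H\asymp\ell^2$, and a negative moment in place of a probability bound.

## 3 Reduction to Hankel determinants

Constants $c,C$, and those implied by $O$ and $\asymp$, are absolute unless indicated otherwise. Since the cosine is even, we take the $w_i$ uniform on $[0,1]$. They are almost surely distinct and positive. The symbol $\mathbb E_r$ denotes expectation over independent uniform points of $[0,r]$, and $\mathbb E=\mathbb E_1$.

As in [2, 8], the Gaussian integral over $a$ gives

$$Z_H(n)=\mathbb E\,\Delta_n^{-1/2},\qquad \Delta_n:=\det(I+nQ)=\sum_{\ell=0}^Hn^\ell S_\ell,\qquad S_\ell:=\sum_{|I|=\ell}\det Q_I,$$

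where $Q_{ij}=e^{-(w_i^2+w_j^2)/2}\cosh(w_iw_j)$. Let $B_\ell:=\prod_{k<\ell}(2k)!$. For any finite configuration $w$, define

$$V_I(w):=\prod_{i<j\in I}|w_i^2-w_j^2|,\qquad D_\ell(w):=\sum_{|I|=\ell}V_I(w)^2e^{-\sum_{i\in I}w_i^2}.$$

By Cauchy–Binet,

$$D_\ell(w)=\det\Big(\sum_iw_i^{2j+2k}e^{-w_i^2}\Big)_{0\le j,k<\ell},$$

the Hankel determinant of a positive measure in the variable $t=w^2\in[0,1]$.

For any such measure, $D_{\ell+1}/D_\ell$ is the least squared norm of a monic polynomial of degree $\ell$ in $t$. Multiplying the minimizer of degree $\ell-1$ by $t-\frac12$ shows that

$$D_{\ell+1}D_{\ell-1}\le\tfrac14D_\ell^2. \tag{1}$$

**Lemma 3.1.** *For every $w\in[0,1]^H$,*

$$\frac{D_\ell}{B_\ell}\le S_\ell\le\sqrt e\,\frac{D_\ell}{B_\ell}\quad(\ell\ge0),\qquad S_{\ell+1}S_{\ell-1}\le\frac{S_\ell^2}{2\ell^2}\quad(\ell\ge1).$$

*Proof.* Expand $\cosh$, apply Cauchy–Binet, and write each generalized Vandermonde determinant in terms of a Schur polynomial. This gives the identity of [8, Proposition 4.3]:

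$$\det Q_I=V_I^2e^{-\sum_Iw_i^2}\sum_\lambda\frac{s_\lambda\big((w_i^2)_{i\in I}\big)^2}{\prod_{i=1}^\ell(2(\lambda_i+\ell-i))!},$$

where $\lambda$ runs over partitions with at most $\ell$ parts. The empty partition contributes $1/B_\ell$ to the sum.

For a box $u=(i,j)$ of $\lambda$, put $x_u=\ell+j-i\ge1$ and let $h_u$ be its hook length. The denominator above equals $B_\ell\prod_u2x_u(2x_u-1)$, which is at least $B_\ell\prod_u2x_u^2$. By the hook-content formula [6, §7.21], the numerator is at most $s_\lambda(1^\ell)^2=\prod_u(x_u/h_u)^2$. The hook-length formula gives $\sum_{|\lambda|=k}\prod_uh_u^{-2}=1/k!$ when all partitions of $k$ are included. The sum is therefore at most

$$B_\ell^{-1}\sum_k\frac{2^{-k}}{k!}=\frac{\sqrt e}{B_\ell}.$$

Together with (1), this gives $S_{\ell+1}S_{\ell-1}\le eS_\ell^2/(8\ell(2\ell-1))$, which implies the last claim. □

The factor $\sqrt e$ replaces the $e^{C\ell}$ of [8, Remark 5.2].

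## 4 The radial free energy

The mean moment matrix of one uniform point of $[0,r]$ has determinant

$$\mathcal D_\ell(r):=\det\Big(\frac1r\int_0^rw^{2j+2k}e^{-w^2}dw\Big)_{0\le j,k<\ell}.$$

By Andréief's identity, a sample of $H$ points satisfies

$$\mathbb E_rD_\ell=H(H-1)\cdots(H-\ell+1)\,\mathcal D_\ell(r)\le H^\ell\mathcal D_\ell(r). \tag{2}$$

For $s\ge0$ define

$$y_k(s):=M-c_k-4ks-\tfrac12e^{-2s},\qquad \psi_\ell(s):=Hs+\tfrac12\sum_{k<\ell}y_k(s).$$

Since $c_k-c_{k-1}=\log(32k(2k-1))$, the $y_k$ decrease by at least $\log32$ at each step in $k$. Hence

$$\psi(s):=\max_\ell\psi_\ell(s)=Hs+\tfrac12\sum_ky_k(s)_+ .$$

We will also use the derivative

$$\psi_\ell'(s)=H-\ell(\ell-1)+\tfrac\ell2e^{-2s}. \tag{3}$$

**Lemma 4.1.** *For $\ell\ge0$ and $r=e^{-s}\le1$,*

$$\frac{(nH)^\ell\mathcal D_\ell(r)}{B_\ell}\asymp(\ell+1)^{-1/8}\exp\sum_{k<\ell}y_k(s),\qquad \mathcal D_\ell(r)\ge r^{2\ell(\ell-1)}\mathcal D_\ell(1).$$

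*Proof.* Rescaling gives $\mathcal D_\ell(r)=r^{2\ell(\ell-1)}\Theta_\ell(r^2)$, where $\Theta_\ell(u)=\det\big(\int_0^1x^{2j+2k}e^{-ux^2}dx\big)$. This function decreases in $u$, which proves the second claim.

At $u=0$ the orthonormal polynomials are $p_k=\sqrt{4k+1}\,\mathrm{Le}_{2k}$, where $\mathrm{Le}_j$ is the Legendre polynomial. The squared norm of the corresponding monic polynomial is

$$\frac{16^k}{4k+1}\binom{4k}{2k}^{-2}=\frac\pi2\,16^{-k}\Big(1-\frac1{8k}+O(k^{-2})\Big)\qquad(k\ge1).$$

Thus $\Theta_\ell(0)\asymp(\ell+1)^{-1/8}\prod_{k<\ell}\frac\pi216^{-k}$. The Legendre recurrence gives

$$(\log\Theta_\ell)'(0)=-\sum_{k<\ell}\int_0^1x^2p_k^2\,dx=-\sum_{j=1}^{2\ell-1}\frac{j^2}{4j^2-1}=-\frac\ell2+O(1).$$

By the Desnanot–Jacobi identity, $(\log\Theta_\ell)''=\Theta_{\ell+1}\Theta_{\ell-1}/\Theta_\ell^2$, and this lies in $[0,\frac14]$ by (1). Hence $\Theta_\ell(u)\asymp e^{-\ell u/2}\Theta_\ell(0)$ on $[0,1]$. □

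For $k\ge1$ the function $y_k$ is strictly decreasing. Let

$$s_k:=\min\{s\ge0:y_k(s)\le0\},\qquad \Phi^*:=\psi(s_q).$$

Note that $s_k\le M/(4k)$, and that $s_k>0$ exactly when $k<L$.

**Lemma 4.2.** *For $k\ge2$,*

$$\frac{s_k}{k-1}\le s_{k-1}-s_k\le\frac{s_k+C\log k}{k-1}. \tag{4}$$

*Moreover, $|s_q+\log r_*|\le1/(8q)$ and $\Phi^*=\Phi_H(n)+\epsilon\log M+O(1)$.*

*Proof.* We have $y_{k-1}(s_k)=y_k(s_k)+4s_k+c_k-c_{k-1}$. Here $y_k(s_k)\le0$, with equality if $s_k>0$. For $t\ge0$,

$$0\le y_{k-1}(s_k+t)-y_{k-1}(s_k)+4(k-1)t\le\tfrac12 .$$

These facts give (4).

If $s_q>0$ then $4qs_q=M-c_q-\frac12e^{-2s_q}$, and if $s_q=0$ then $M-c_q\le\frac12$. In both cases

$$4qs_q=\big(M-c_q-\tfrac12e^{-2s_q}\big)_+ ,$$

which gives the estimate for $r_*$. When $s_q>0$ we have $\Phi^*=\psi_q(s_q)$, and the terms linear in $s_q$ add up to $2q\theta s_q$. So in both cases

$$\Phi^*=\frac12\sum_{k<q}\big(M-c_k-\tfrac12e^{-2s_q}\big)_++\frac\theta2\big(M-c_q-\tfrac12e^{-2s_q}\big)_+ .$$

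Replacing $e^{-2s_q}$ by $r_*^2$ changes each of the $q+1$ terms by $O(1/q)$. □

## 5 Negative moments at the critical width

Shrinking all weights by a factor $r$ costs $r^H$ in prior volume and multiplies each $V_I^{-1}$ by $r^{-\ell(\ell-1)}$. When $\ell\approx\sqrt H$ the two effects balance. The next theorem shows that even in this range every configuration can be assigned a radius at which the mean determinant predicts its contribution.

Let $\mathcal R:=\{e^{-j/H^2}:j=0,1,2,\dots\}$. From now on configurations are ordered decreasingly, so $w_1$ is the largest weight.

**Theorem 5.1.** *There are absolute constants $H_0,C$ with the following property. For $H\ge H_0$, the configurations of $H$ distinct points of $(0,1]$ can be partitioned into sets $\Omega_r$, $r\in\mathcal R$, such that $w_1\ge re^{-1/H^2}$ on $\Omega_r$ and*

$$\mathbb E\Big[D_\ell^{-1/2}\,(w_1/r)^{\ell/8}\,\mathbf 1_{\Omega_r}\Big]\le H^Cr^H\big(H^\ell\mathcal D_\ell(r)\big)^{-1/2}$$

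*for all $r\in\mathcal R$ and all integers $\ell\in[\frac12\sqrt H,2\sqrt H]$.*

The factor $(w_1/r)^{\ell/8}$ is at least $\frac12$ on $\Omega_r$, and is needed only for Theorem 1.3(b).

Throughout this section $H$ is sufficiently large and $\ell$ is in the stated range. We put $K:=\lceil26\sqrt H\rceil$ and consider configurations of $N$ points, where $H/2\le N\le H$.

### 5.1 Configurations that meet every cell

On $[0,r]$ use the coordinate $\zeta(v)=\sqrt{1-v/r}$. The *coarse cells* are

$$\Gamma_k=\{v:(k-1)/K\le\zeta(v)<k/K\},\qquad 1\le k\le K.$$

The *fine cells* are defined in the same way with $16K$ in place of $K$. In either family, the expected number $b_k$ of sample points in the $k$th cell satisfies $ck\le b_k\le k$.

Call a cell *sparse* if it holds at most $b_k/2$ points. Chernoff's bound, applied to a union of cells, shows that a given set of cells from one family is entirely sparse with probability at most $\exp(-\sum b_k/8)$. Summing over sets of cells gives, for any $A_k\ge1$,

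$$\mathbb E_r\prod_{k\text{ sparse}}A_k\le\prod_k\big(1+A_ke^{-ck}\big). \tag{5}$$

If all $A_k$ equal $A\ge2$, the right side is at most $\exp(C\log^2A)$.

**Lemma 5.2.** *Let $\mathcal G$ be the event that a sample $v$ of $N$ points meets every coarse cell. For $0<r\le1$,*

$$\mathbb E_r\big[D_\ell(v)^{-1}\mathbf 1_{\mathcal G}\big]\le H^C\big(H^\ell\mathcal D_\ell(r)\big)^{-1}.$$

*Proof.* Rescale the points to $x_i=v_i/r$, and the cells with them. Let $P$ range over even polynomials of degree at most $2\ell-2$. Let $\xi(x)\in\mathbb R^\ell$ list an orthonormal basis, in $L^2[0,1]$, of the space of functions $P(x)e^{-r^2x^2/2}$. Then

$$G:=\frac1N\sum_i\xi(x_i)\xi(x_i)^T\quad\text{satisfies}\quad \mathbb E_rG=I,\qquad \det G=\frac{D_\ell(v)}{N^\ell\mathcal D_\ell(r)} .$$

We prove that

$$\mathbb E_r\big[(\det G)^{-1}\mathbf 1_{\mathcal G}\big]\le H^C.$$

This is the stated bound multiplied by $(H/N)^\ell$. **From here to the end of the section, including in the statement of this lemma, we restrict to $H-\sqrt H\le N\le H$.** This covers both values of $N$ used below, and makes $(H/N)^\ell$ bounded.

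*A sampling inequality.* We first prove the Marcinkiewicz–Zygmund type bound

$$\int_0^1P^2\le4\sum_k|\Gamma_k|\inf_{\Gamma_k}P^2. \tag{6}$$

For $k\ge2$ and $x\in\Gamma_k$ we have $|\Gamma_k|^2\le9(1-x^2)/K^2$. By Cauchy–Schwarz,

$$\int_{\Gamma_k}P^2\le2|\Gamma_k|\inf_{\Gamma_k}P^2+2|\Gamma_k|^2\int_{\Gamma_k}P'^2 .$$

Expansion in Legendre polynomials gives

$$\int_0^1(1-x^2)P'^2\le4\ell^2\int_0^1P^2,\qquad \sup_{[0,1]}P^2\le2\ell^2\int_0^1P^2.$$

Use the second bound on $\Gamma_1$, which has length $K^{-2}$. Summing over cells yields

$$\int_0^1P^2\le2\sum_k|\Gamma_k|\inf_{\Gamma_k}P^2+\frac{74\ell^2}{K^2}\int_0^1P^2 .$$

Since $74\ell^2/K^2<\frac12$, this proves (6).

*Regularizing the logarithm.* Put $\eta=1/(8e)$. Let $\phi$ equal $\log$ on $[\eta,\infty)$ and its tangent line at $\eta$ on $[0,\eta]$. Set $\Lambda:=\operatorname{tr}\phi(G)$.

On $\mathcal G$, choose one point in each sparse coarse cell and raise its weight in $G$ from $1$ to $b_k$. Here $b_k\ge2$, because the cell is sparse and nonempty. Call the new matrix $G'$. Every cell now has weight at least $N|\Gamma_k|/2$, so (6) gives $G'\succeq\eta I$. Since also $G'\succeq G$,

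$$\log\det G'=\operatorname{tr}\phi(G')\ge\Lambda .$$

By Cauchy–Binet the determinant is affine in each weight, with nonnegative coefficients. Each change of weight therefore multiplies it by at most $b_k\le k$, and

$$(\det G)^{-1}\mathbf 1_{\mathcal G}\le e^{-\Lambda}\prod_{k\text{ sparse}}k. \tag{7}$$

*Concentration.* The classical bounds $|\mathrm{Le}_j|\le1$ and $\sqrt{1-x^2}\,\mathrm{Le}_j(x)^2\le2/(\pi j)$ [7, Theorem 7.3.3] give

$$|\xi(x)|^2\le e\sum_{k<\ell}p_k(x)^2\le C\min\Big(\ell^2,\frac{\ell}{\sqrt{1-x}}\Big).$$

Hence $\kappa:=N^{-1}\int_0^1|\xi|^4\le C\log H$. From $\phi(t)\ge t-1-(t-1)^2/(2\eta^2)$ we get

$$\mathbb E_r\Lambda\ge-C\,\mathbb E_r\|G-I\|_F^2\ge-C\kappa .$$

Label the sample points in their original, independent order, and let $\Lambda^{(i)}$ be the value of $\Lambda$ with the $i$th summand of $G$ removed. Removing it lowers every eigenvalue, and $\phi$ is increasing and $\eta^{-1}$-Lipschitz. Therefore

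$$U_i:=\mathbb E_r\big[\Lambda-\Lambda^{(i)}\mid x_1,\dots,x_i\big]\in\Big[0,\frac{|\xi(x_i)|^2}{\eta N}\Big].$$

The Doob martingale of $\Lambda$ has increments $U_i-\mathbb E_r[U_i\mid x_1,\dots,x_{i-1}]$. Apply $e^{-2u}\le1-2u+2u^2$, valid for $u\ge0$, to each $U_i$ in turn. This gives

$$\mathbb E_re^{-2\Lambda}\le\exp\big(-2\mathbb E_r\Lambda+2\kappa/\eta^2\big)\le H^C.$$

By (5), the product in (7) has bounded second moment. Cauchy–Schwarz completes the proof. □

### 5.2 Closing the gaps

Sliding the pieces of a subset of the line together decreases all distances. This is the idea behind Pólya's lower bound for logarithmic capacity in terms of length (see [5, §5.3]). We need a version that is a change of variables.

Let $1\ge w_1>\dots>w_N>w_{N+1}:=0$, with gaps $d_j=w_j-w_{j+1}$. Define

$$\tau_r(z):=\frac{\sqrt{rz}}{K}+\frac r{K^2},\qquad \chi(d,\tau):=\begin{cases}d,&d\le\tau/2,\\ \tau-\tau^2/(4d),&d>\tau/2.\end{cases}$$

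The function $\chi$ is $C^1$, strictly increasing in $d$ and nondecreasing in $\tau$. It satisfies $\chi\le d$ and $\chi<\tau$. Starting from $z_0=0$, put

$$\tau_j=\tau_r(z_{j-1}),\qquad g_j=\chi(d_j,\tau_j),\qquad z_j=z_{j-1}+g_j .$$

The *$r$-compression* of $w$ is the configuration $v$ with gaps $g_j$, namely $v_j=\sum_{i\ge j}g_i$. Call gap $j$ *long* if $d_j>\tau_j/2$, or equivalently if $g_j>\tau_j/2$.

For fixed $r$ the map $w\mapsto v$ is injective, and it is triangular in the gap coordinates. Thus

$$dw=\prod_{j\text{ long}}\Big(\frac{2d_j}{\tau_j}\Big)^2dv,\qquad \frac{2d_j}{\tau_j}\le\frac{2K^2d_j}{r}. \tag{8}$$

We will use the elementary inequalities

$$\Big(\sqrt u+\frac{\beta}{2K}\Big)^2\le u+\beta\,\tau_r(ru)/r\le\Big(\sqrt u+\frac1K\Big)^2\qquad(u\ge0,\ 0<\beta\le1). \tag{9}$$

The length $v_1=z_N$ is nondecreasing in $r$. For fixed $w$ and small enough $r$ all gaps are long, and then (9) gives $v_1/r\ge(N/4K)^2>1$. We may therefore define

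$$\rho(w):=\text{the largest }r\in\mathcal R\text{ whose compression has }v_1>re^{-1/H^2}.$$

**Lemma 5.3.** *Let $r=\rho(w)$, and let $v$ be the $r$-compression of $w$. Then $re^{-1/H^2}<v_1\le r$ and $v\in\mathcal G$. Every long gap $(v_{j+1},v_j)$ contains a fine cell, so there are at most $16K$ long gaps.*

*Proof.* If $r=1$ then $v_1\le w_1\le1$. Otherwise the compression at the next larger element of $\mathcal R$ has length at most $r$, so $v_1\le r$ by monotonicity.

Put $u_j=\zeta(v_j)^2=z_{j-1}/r+(1-v_1/r)$. Since $0\le1-v_1/r<H^{-2}\le K^{-2}$, we have

$$\zeta(v_1)<1/K,\qquad \tau_j\le\tau_r(ru_j)\le2\tau_j.$$

By (9), $\zeta$ increases by less than $1/K$ across every gap. As $\zeta(v_{N+1})=1$, no coarse cell is missed. Across a long gap, (9) with $\beta=\frac14$ shows that $\zeta$ increases by more than $1/(8K)$, the width of two fine cells. □

### 5.3 The determinant gained by opening gaps

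The Jacobian in (8) is unbounded. The next lemma supplies the compensating growth of $D_\ell$.

**Lemma 5.4.** *Let $v,w$ be configurations of $N$ points, with gaps $g_j\le d_j$ for all $j$, and let $w_1\le1$.*

*(a) $D_\ell(w)\ge D_\ell(v)$.*

*(b) $D_\ell(w)\ge(eH)^{-1}(w_1/v_1)^{\ell-3}D_\ell(v)$.*

*(c) Suppose $v_1\le r$. Call gap $j$ huge if $d_j\ge H^2r$, and put $\Pi:=\prod_{j\text{ huge}}d_j/r$. If at most $16K$ gaps are huge, then $D_\ell(w)\ge\Pi^{12}D_\ell(v)$.*

*Proof.* (a) Pass from $v$ to $w$ by opening one gap at a time, moving all points above it at unit speed. Let $x$ be an intermediate configuration, and suppose $p$ points of $I$ are moving. At least $p(\ell-1)/2$ pairs in $I$ contain a moving point, and each contributes at least $1/x_1$ to the derivative of $\log V_I$. Since $x_1\le1$,

$$\Big(\log\big(V_I^2e^{-\sum_Ix_i^2}\big)\Big)'\ge\frac{p(\ell-1)}{x_1}-2px_1\ge\frac{p(\ell-3)}{x_1}\ge0 .$$

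(b) If $1\in I$ then $p\ge1$ throughout, so the term of $I$ grows by at least $(w_1/v_1)^{\ell-3}$. These terms make up at least a fraction $1/(eH)$ of $D_\ell(v)$. Indeed, replacing the top point of any $I$ by $v_1$ does not decrease $V_I$, loses at most a factor $e$ in the exponential, and is at most $H$-to-one.

(c) Let $h$ be the number of huge gaps. By (a) we may assume $h\ge1$. Cut at the $p=\min(h,\ell)$ largest gaps. This gives $p$ upper blocks of indices and a bottom block, which may be empty. Let $rx_a$ be the cut gap directly below upper block $a$, and put $x_0=1$ for the bottom block.

For $i<j$ in the same block $a$, we have $w_i-w_j\ge v_i-v_j$ and $w_i+w_j\ge x_a(v_i+v_j)$. For $i$ in block $a$ and $j$ in a lower block $b$, we have $w_i-w_j\ge rx_a$ and $w_i+w_j\ge rx_b$. In these two cases, respectively,

$$w_i^2-w_j^2\ge x_a(v_i^2-v_j^2),\qquad w_i^2-w_j^2\ge r^2x_ax_b. \tag{10}$$

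Let $I$ maximize $V_I(v)$, so that $D_\ell(v)\le H^\ell V_I(v)^2$. Add to $I$ one index from each upper block it misses. Then delete indices until $\ell$ remain, keeping at least one in every upper block. Call the result $I'$.

Every pair of $I'$ lying in a single block is a pair of $I$, and every factor of $V_I(v)$ is at most $r^2$. A representative of upper block $a$ belongs to $\ell-1$ pairs, each of which carries $x_a$ in (10). Hence

$$V_{I'}(w)\ge V_I(v)\prod_{a=1}^px_a^{\ell-1}.$$

Since $x_a\ge H^2$ for $a\ge1$,

$$D_\ell(w)\ge(eH)^{-\ell}D_\ell(v)\prod_ax_a^{2\ell-2}\ge D_\ell(v)\prod_ax_a^{\ell}\ge D_\ell(v)\,\Pi^{\ell p/h}.$$

Finally, $p/h\ge\ell/(16K)\ge c$, so $\ell p/h\ge12$ for large $H$. □

### 5.4 Proof of Theorem 5.1

Long gaps are likely only near the top of a configuration, so we treat the top points separately. Put

$$J:=\lceil\log^5H\rceil,\qquad Y:=\log^{14}H,\qquad w':=(w_{J+1},\dots,w_H),\qquad X:=w_1-w_{J+1}.$$

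For each $r$, induction gives $z_{J+j}(w)\ge z_j(w')$. Hence $\rho(w')\le\rho(w)$.

Call $w$ *attached* if $X<Y\rho(w')/H$, and *detached* otherwise. Let $\Omega_r$ consist of the attached $w$ with $\rho(w)=r$ and the detached $w$ with $\rho(w')=r$. Lemma 5.3 gives $w_1\ge re^{-1/H^2}$ on $\Omega_r$.

Let $v$ be the $r$-compression of $w$ in the attached case and of $w'$ in the detached case. Let $\Pi$ refer to the configuration being compressed. Huge gaps are long, so Lemma 5.4(c) applies. After (8) is multiplied by $\Pi^{-2}$, each long gap contributes at most $(2K^2H^2)^2\le H^7$. Distinct long gaps contain distinct empty fine cells. Thus, using (5),

$$\Pi^{-2}\cdot(\text{Jacobian})\le W_0(v):=H^{7\cdot\#\{\text{empty fine cells}\}},\qquad \mathbb E_rW_0^4\le e^{C\log^2H}. \tag{11}$$

*Attached configurations.* The geometric mean of the three bounds in Lemma 5.4 gives

$$D_\ell(w)^{-1/2}(w_1/r)^{\ell/8}\le H\,\Pi^{-2}D_\ell(v)^{-1/2}.$$

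A long gap with $j\le J$ has $d_j\le Yr/H$, so it contributes at most $CY^2$ to (8).

Let $k_0=\lceil\log^2H\rceil$, and let $\mathcal E$ be the event that the first $k_0$ fine cells hold more than $J$ points of $v$. The expected number of points there is at most $k_0^2$. So $\mathcal E$ has probability at most $k_0^{2J}/J!\le e^{-J}$.

Outside $\mathcal E$, a gap containing one of the first $k_0$ fine cells has index at most $J$. There we may replace $W_0$ in (11) by

$$W_1:=\prod_{k\le k_0,\ k\text{ empty}}CY^2\prod_{k>k_0,\ k\text{ empty}}H^7 .$$

By (5), $\mathbb E_rW_1^2\le C\exp(C\log^2Y)\le H$. By (11) and Cauchy–Schwarz, $\mathbb E_r[W_0^2\mathbf 1_{\mathcal E}]\le1$. Changing variables from $w$ to $v$, the attached part of the expectation is at most

$$Hr^H\,\mathbb E_r\big[D_\ell(v)^{-1/2}\mathbf 1_{\mathcal G}\,(W_1+W_0\mathbf 1_{\mathcal E})\big]\le H^Cr^H\big(H^\ell\mathcal D_\ell(r)\big)^{-1/2}.$$

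The last step uses Cauchy–Schwarz and Lemma 5.2 with $N=H$.

*Detached configurations.* Now $N=H-J$. Put $x=X/r\ge Y/H$ and $u=v_1+X\le1$. Deleting points decreases $D_\ell$. So Lemma 5.4(a) and the rank-one determinant formula give

$$D_\ell(w)\ge D_\ell(w_1,w')\ge D_\ell(u,v)=D_\ell(v)\Big(1+\sup_P\frac{P(u)^2e^{-u^2}}{\sum_iP(v_i)^2e^{-v_i^2}}\Big),$$

where $P$ ranges over nonzero even polynomials of degree at most $2\ell-2$. Take the Chebyshev polynomial $P(t)=T_{2\ell-2}(t/v_1)$. Since $u/v_1\ge1+x$ and $T_j(1+x)\ge\frac12(1+\sqrt x)^j$,

$$D_\ell(w)\ge(4eH)^{-1}(1+\sqrt x)^{4\ell-4}D_\ell(v).$$

Take the geometric mean of this bound with parts (b) and (c) of Lemma 5.4 for $w'$. Since $w_1/r\le(w_{J+1}/v_1)(1+\sqrt x)^2$, we obtain

$$D_\ell(w)^{-1/2}(w_1/r)^{\ell/8}\le H\,\Pi^{-2}D_\ell(v)^{-1/2}(1+\sqrt x)^{-\ell/3}.$$

The prior on ordered configurations is $H!\,dw$, and $H!\le H^JN!$. Given $w'$, integration over the top $J$ points contributes at most

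$$r^J\int_{Y/H}^\infty x^{J-1}(1+\sqrt x)^{-\ell/3}dx\le r^J\big(1+\sqrt{Y/H}\big)^{-\ell/4}\int_0^\infty\frac{dx}{(1+\sqrt x)^3}\le r^Je^{-c\sqrt Y}.$$

Here we used $\ell/12\ge2J+1$. Now change variables from $w'$ to $v$, and apply (11), Cauchy–Schwarz and Lemma 5.2. The detached part is at most

$$H^{J+C}e^{C\log^2H-c\sqrt Y}\,r^H\big(H^\ell\mathcal D_\ell(r)\big)^{-1/2}.$$

The prefactor tends to zero, because $J\log H=O(\log^6H)$ and $\sqrt Y=\log^7H$. □

## 6 Proof of the main theorem

### 6.1 Upper bound

Let $r=e^{-s}\le1$. By Lemma 3.1, (2), Lemma 4.1 and the spacing of the $y_k$,

$$\mathbb E_r\Delta_n\le C\sum_\ell\exp\sum_{k<\ell}y_k(s)\le C\exp\sum_ky_k(s)_+ .$$

The shell $\mathcal A_s=\{e^{-s-1}<w_1\le e^{-s}\}$ has prior mass $(1-e^{-H})e^{-Hs}$. Jensen's inequality, conditional on this shell, gives

$$\mathbb E\big[\Delta_n^{-1/2}\mathbf 1_{\mathcal A_s}\big]\ge c\,e^{-\psi(s)}. \tag{12}$$

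Taking $s=s_q$ yields $F_H(n)\le\Phi^*+C$. By Lemma 4.2 this suffices if $\epsilon=0$. It also suffices if $L\le q$ or $M\le H^3$, since then $\log M\le C\log(m+1)$.

In the remaining case $H=q(q-1)$, $m=q$ and $s_q\ge M/(8q)$. By (4), the interval $[s_q,s_{q-1}]$ has length at least $M/(8q^2)$. On this interval, (3) gives

$$\psi=\psi_q\le\Phi^*+\tfrac q4e^{-2s_q}\le\Phi^*+C.$$

Summing (12) over at least $M/(8q^2)$ disjoint shells gives $F_H(n)\le\Phi^*-\log M+C\log q$, as required.

### 6.2 Lower bound

**The case $L<q$.** Here $m=L$, $\Phi^*=\psi_L(0)$ and $H\ge L^2$. If $L^2<H_0$, then $M$ and $\Phi_H(n)$ are bounded, and $F_H(n)\ge0$ suffices.

Otherwise put $H'=L^2$. Dividing the moment matrix of $H$ points by $H$ gives the average, over all subsets of size $H'$, of the moment matrix of the subset divided by $H'$. The function

$$A\mapsto(\det A)^{-1/2}=\pi^{-L/2}\int_{\mathbb R^L}e^{-x^TAx}dx$$

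is convex. Apply this, then Theorem 5.1 at width $H'$, and then the second part of Lemma 4.1:

$$\mathbb E\big[(D_L/H^L)^{-1/2}\big]\le L^C\sum_rr^{L^2}\mathcal D_L(r)^{-1/2}\le L^C\mathcal D_L(1)^{-1/2}\sum_rr^L .$$

The sums run over $r=e^{-j/L^4}$, so the last one is at most $2L^3$. Since $\Delta_n\ge n^LD_L/B_L$, Lemma 4.1 gives $Z_H(n)\le L^Ce^{-\Phi^*}$. Lemma 4.2 completes this case.

**The case $L\ge q$ and $H\ge H_0$.** Here $m=q$. Define a continuous function $\widetilde\psi$ on $[0,\infty)$ by the following table. The first two intervals may be empty, and the derivative bounds follow from (3).

| Interval | $\widetilde\psi$ | Derivative |
|---|---|---|
| $[0,s_{q+1})$ | $\psi_{q+2}$ | $\le-q$ |
| $[s_{q+1},s_q)$ | $\psi_{q+1}$ | $\le-1+\frac{q+1}2e^{-2s}$ |
| $[s_q,s_{q-1})$ | $\psi_q$ | $\ge2q\theta$ |
| $[s_{q-1},\infty)$ | $\psi_{q-1}$ | $\ge q$ |

For $r=e^{-s}\in\mathcal R$, use $\Delta_n\ge n^\ell D_\ell/B_\ell$ with the index $\ell$ given by the table. Theorem 5.1 and Lemma 4.1 yield

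$$\mathbb E\Big[\Delta_n^{-1/2}\max(1,w_1/r)^{(q-1)/8}\mathbf 1_{\Omega_r}\Big]\le H^Ce^{-\widetilde\psi(s)}. \tag{13}$$

We have $\widetilde\psi(s_q)=\Phi^*$. By (4), the positive term in the second row has integral at most

$$\frac{q+1}2e^{-2s_{q+1}}\cdot\frac{s_{q+1}+C\log q}{q}\le C\log q .$$

Let $\Sigma=[s_q,s_{q-1}]$ if $\theta=0$, and $\Sigma=\{s_q\}$ otherwise. Since $2q\theta$ is an integer, the table gives

$$\widetilde\psi(s)\ge\Phi^*-C\log H+\max\Big(\operatorname{dist}(s,\Sigma),\ q\operatorname{dist}\big(s,[s_{q+1},s_{q-1}]\big)\Big). \tag{14}$$

The values of $s$ have spacing $H^{-2}$, and $s_{q-1}\le M$. Therefore

$$Z_H(n)\le H^C\sum_se^{-\widetilde\psi(s)}\le H^CM^\epsilon e^{-\Phi^*}\le H^Ce^{-\Phi_H(n)}. \tag{15}$$

This is the required bound, since $\log H\le C\log q$.

**The case $H<H_0$.** Here $\Phi_H(n)=\lambda_HM-\epsilon\log M+O(1)$. The bound follows from Proposition A.1 if $n\ge2$, and from $F_H(n)\ge0$ otherwise. This completes the proof of Theorem 1.1. □

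*Proof of Corollary 1.2.* Stirling's formula gives $c_k=2k\log k+O(k)$, so

$$F_H(n)=\tfrac12mM-\tfrac12m^2\log m+O(M+m^2).$$

As $H\to\infty$ with $n\ge1$, we have $m\to\infty$ and $L\sim M/(2\log M)$. In particular $m\log m\le(\frac12+o(1))M$, so the main term has order $mM$ and the error is $o(mM)$. Finally, $m\sim M/(2\log M)$ if $M\le\sqrt H\log H$, and $m\sim\sqrt H$ otherwise. □

### 6.3 The learning coefficient

*Proof of Theorem 1.3(a).* Put $a_\ell=n^\ell S_\ell$. Differentiation gives

$$\operatorname{rk}_n=\frac{\partial\log\Delta_n}{\partial\log n}=\frac{\sum_\ell\ell a_\ell}{\sum_\ell a_\ell},\qquad \widehat\lambda_H(n)=\tfrac12\widehat{\mathbb E}\operatorname{rk}_n .$$

If $m$ is bounded then $H$ or $nH$ is bounded, and $\operatorname{rk}_n\le\min(H,nH)$. We may thus assume that $m$ is large.

Changing $M$ by at most $\log m$ changes $m$ by at most one, because $c_k-c_{k-1}>\log m$ for $k\ge m-1$. It also keeps $nH\ge3$. As a function of $M$, $\Phi_H$ is continuous and piecewise smooth, with derivative $m/2+O(1)$. Theorem 1.1 therefore gives

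$$\frac{Z_H(n/m)}{Z_H(n)}\le m^{m/2+C},\qquad \frac{Z_H(nm)}{Z_H(n)}\le m^{-m/2+C}. \tag{16}$$

These ratios are the posterior means of $(\Delta_n/\Delta_{n/m})^{1/2}$ and $(\Delta_n/\Delta_{nm})^{1/2}$.

Let $\nu=\nu(w)$ be the first index maximizing $a_\ell$. By Lemma 3.1,

$$\frac{a_{\ell+1}}{a_\ell}\le\frac1{2\ell^2}\,\frac{a_\ell}{a_{\ell-1}} .$$

Hence $a_{\nu\pm j}\le2^{1-j}a_\nu$ for $j\ge1$, and $|\operatorname{rk}_n-\nu|\le C$.

If $\nu\ge m$, the same inequality gives $a_{\nu-j}\le(2m)^{1-j}a_\nu$ for $j\ge1$. Summing, $\Delta_{n/m}\le3m^{1-\nu}\Delta_n$. Likewise, with $\nu'=\max(\nu,\lceil m/2\rceil)$, we always have $a_{\nu'+j}\le(2m)^{1-j}a_{\nu'}$, and so $\Delta_{nm}\le3m^{1+\nu'}\Delta_n$. Substituting these into (16),

$$\widehat{\mathbb E}\,m^{(\nu-m)_+/2}\le m^C,\qquad \widehat{\mathbb E}\,m^{(m-\nu')_+/2}\le m^C.$$

By Jensen's inequality, $(\nu-m)_+$ and $(m-\nu')_+$ have bounded posterior means. Since $(m-\nu)_+\le2(m-\nu')_++1$, the claim follows. □

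### 6.4 The posterior radius

*Proof of Theorem 1.3(b).* Section 6.1 gives $Z_H(n)\ge H^{-C}e^{-\Phi_H(n)}$. Let $t=C_1(\log H)/q$.

By (13) and (14), the sets $\Omega_{e^{-s}}$ with $\operatorname{dist}(s,[s_{q+1},s_{q-1}])>t$ have total posterior mass at most $H^Ce^{-qt}$. By (13), (15) and Markov's inequality, the sets $\Omega_r\cap\{w_1>e^tr\}$ have total posterior mass at most $H^Ce^{-(q-1)t/8}$. For a large absolute $C_1$ these bounds add up to at most $1/H$.

Outside these sets, Lemma 4.2 and the bound $w_1\ge re^{-1/H^2}$ on $\Omega_r$ give

$$|\log(w_1/r_*)|\le C(s_q+\log H)/q.$$

This is at most $CM/H$, because $s_q\le M/(4q)$ and $M>c_{q-1}\ge cq\log q$. □

## 7 Discussion

**Recap.** The free energy is governed by one variable, the radius of the hidden weights. At radius $r=e^{-s}$, mode $k$ costs $\frac12y_k(s)_+$ and the prior volume costs $Hs$. While fewer than about $\sqrt H$ modes are resolved, the best radius is $1$. Beyond that point the radius contracts so that the number of resolved modes stays at $\sqrt H+O(1)$. All other rearrangements of the hidden weights together change $Z_H(n)$ by at most a fixed power of $m+1$.

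**Precision.** We have not determined the term of order $\log m$. The absolute constants are large and have not been optimized, so the results are not numerical guarantees at a particular width.

**Scope.** Like the main theorem of [8], ours concerns the population free energy. A comparison with the empirical free energy at this precision, uniformly in $H$, would need a separate argument. Multiplying the readout variance by $\sigma^2$ replaces $n$ by $\sigma^2n$, so the results also cover width-dependent readout priors whenever $\sigma^2nH\ge3$.

## A Bounded width

The following estimate uses the standard device of splitting an integral into sectors according to the order of its variables.

**Proposition A.1.** *For $H\ge3$ and $n\ge2$, we have $Z_H(n)\le C_H\,n^{-\lambda_H}(\log n)^\epsilon$.*

*Proof.* For $i<j$ we have $w_i-w_j\ge d_i$ and $w_i+w_j\ge d_j$. Hence $V_I\ge\prod_{i\in I}d_i^{\ell-1}$ when $|I|=\ell$. Write the gaps in decreasing order as $xt_1,\dots,xt_H$, where $x\le1$ and $1=t_1\ge\dots\ge t_H$. Put

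$$A_\ell=n^{-\ell/2}(t_1\cdots t_\ell)^{1-\ell}.$$

Choosing $I$ to index the $\ell$ largest gaps, Lemma 3.1 gives

$$Z_H(n)\le C_H\int\!\!\int_0^1x^{H-1}\min_{0\le\ell\le H}\big(A_\ell\,x^{-\ell(\ell-1)}\big)\,dx\,dt_2\cdots dt_H .$$

Note that $q+1\le H$. If $\theta>0$, keep $\ell=q$ and $\ell=q+1$, extend the inner integral to $(0,\infty)$, and split it where the two terms agree. It is at most $2A_q^{1-\theta}A_{q+1}^\theta$. If $\theta=0$, keep $\ell=0$ and $\ell=q$. The inner integral is then at most $A_q(1+(\log A_q^{-1})_+)\le C_HA_q\log n$.

In both cases the bound is $C_Hn^{-\lambda_H}(\log n)^\epsilon\prod_jt_j^{-\alpha_j}$, where

$$\alpha_1=\dots=\alpha_q=q-1+\theta,\qquad \alpha_{q+1}=q\theta,\qquad \alpha_j=0\quad(j>q+1).$$

The $\alpha_j$ are nonincreasing and sum to $H$, and $\alpha_1>1$ because $H\ge3$. Thus $\sum_{j>k}\alpha_j<H-k$ for $1\le k<H$. In the variables $u_k=t_{k+1}/t_k$, the remaining integral is

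$$\prod_{k=1}^{H-1}\int_0^1u_k^{H-k-1-\sum_{j>k}\alpha_j}\,du_k<\infty .\qquad\square$$

**Remark A.2.** The widths $1$ and $2$ are exceptions to Theorem 1.1. For large $n$, Lemma 3.1 gives $\Delta_n\asymp n$ and $\Delta_n\asymp n+n^2(w_1^2-w_2^2)^2$, respectively. Direct integration then gives $F_1(n)=\frac12\log n+O(1)$ and $F_2(n)=\log n-2\log\log n+O(1)$.
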